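# Superlinear and Optimal Acceleration of Iterative Hard Thresholding for Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated iterative hard thresholding alternates a thresholded gradient step, which uses the whole $M\times N$ measurement matrix, with $m$ inner steps on the selected columns. Its known global rates are linear. For subgaussian matrices with $M\ge Ck\log N$, we show that a stagewise variant recovers all $k$-sparse vectors stably, with relative error $(Ck\log N/(nM))^{n/2}$ after $n\le k$ iterations of $O(\log n)$ inner steps each. Convergence is therefore superlinear, whatever the dynamic range of the signal.

For Gaussian matrices, fixed $m$ and $n$, and signals independent of the matrix, we show that the best possible average contraction per iteration is, up to an absolute constant,
$$\sqrt{\frac{k\log N}{nM}}+\Big(\frac kM\Big)^{m/2}.$$
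The lower bound holds as $k\to\infty$ with $N\ge k^3$, $M=o(k^2)$ and arbitrarily small noise. It covers all methods with the same budget of matrix-vector products that, outside their $n$ full gradients, use at most $\sqrt N$ columns. Finally, in a large-system Gaussian limit and for fixed signals with at most $k/2$ non-zero elements, unmodified Hard Thresholding Pursuit attains the superlinear rate, while plain iterative hard thresholding is only linear.

**Index Terms**

Compressed Sensing, Iterative Hard Thresholding, Superlinear Convergence, Lower Bounds.

## 1. Introduction

In compressed sensing, a $k$-sparse vector $x\in\mathbb R^N$ is estimated from $M\le N$ measurements
$$y=\Phi x+e. \tag{1}$$
Iterative Hard Thresholding (IHT) [2] starts at $x^0=0$ and repeats
$$x^{t+1}=H_k\big(x^t+\Phi^\top(y-\Phi x^t)\big), \tag{2}$$
where $H_k$ keeps the $k$ elements of largest magnitude.

Blumensath [1] singled out the linear convergence of (2) as a weakness and studied accelerated IHT (AIHT). There, each thresholding step is followed by work that lowers the residual, such as conjugate gradient steps on the selected columns. An exact least squares solve gives Foucart's Hard Thresholding Pursuit (HTP) [3]. The simulations in [1] show large gains and favour few inner steps, but its theorem says only that the guarantee of IHT survives. Two questions remain. Can acceleration change the order of convergence, and how much inner work is useful?

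The global rates we know of are all linear. This includes CoSaMP and Subspace Pursuit [4], [5], conjugate gradient IHT [7], accelerated homotopy methods [8] and the sharp analysis of projected gradients in [9]. Pursuit methods also terminate in $O(k)$ iterations, or sooner for favourable signal profiles [4]–[6]. Newton-type thresholding is eventually quadratic [10], but that phase begins only when the support has settled. Lower bounds are known for Lipschitz first order methods with $M$ proportional to $N$ [11] and for worst-case linear systems [12]. Neither separates full gradients from work on selected columns.

We answer both questions for random matrices.

- Theorem 1 gives a superlinear bound that is stable and uniform over all $k$-sparse signals. Accuracy $\epsilon$ needs $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ full gradients, as long as this number is at most $k$.
- Theorem 2 separates HTP from IHT, for a fixed signal with at most $k/2$ non-zero elements and a fixed number of iterations in a Gaussian large-system limit.
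- Theorems 3 and 4 are lower bounds for Gaussian matrices. In the regime stated in the abstract, they determine the optimal trade-off between outer and inner steps (Corollary 2).

The reason for the superlinear rate is that an iteration is slow only if many elements of $x$ lie near its threshold. The thresholds fall geometrically, so $n$ iterations have to share the $k$ elements.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\phi_i$ for the columns of $\Phi$, and $\Phi_S$, $v_S$ for restrictions to a set $S$. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one.

## 2. Stagewise acceleration of IHT

Let $r^t=y-\Phi x^t$. An inner solver on a set $S$ updates the estimate by $\pi(\Phi_S^\top\Phi_S)\Phi_S^\top r^t$ for a fixed function $\pi$. It multiplies the residual by $p(\Phi_S\Phi_S^\top)$, where $p(\nu)=1-\nu\pi(\nu)$ and $p(0)=1$. We measure its quality by a number $\omega\le1/4$ with
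$$\|p(\Phi_S^\top\Phi_S)\|\le\omega. \tag{3}$$
For $m$ gradient steps, $p(\nu)=(1-\nu)^m$. For $m$ Chebyshev steps, $p$ is a scaled Chebyshev polynomial. For exact least squares, $p$ is the indicator of $\{0\}$ and $\omega=0$.

Fix $L\ge\log(3N/k)$ and put
$$\Delta=\sqrt{kL/M},\qquad \lambda=C_0\sqrt{L/M}.$$
Starting from $x^0=0$, $S_0=\emptyset$ and $R_0=\|y\|$, iteration $t=0,1,\dots$ is as follows.

1. Compute $g=\Phi^\top r^t$ and set $S_{t+1}=S_t\cup\{i:|g_i|>\lambda R_t\}$.
2. If $|S_{t+1}|>2k$, stop and return $H_k(x^t+g)$.
3. Run the inner solver on $S_{t+1}$ to get $x^{t+1}$, and set $R_{t+1}=\max\{\|r^{t+1}\|,\,2\omega R_t\}$.

With $\omega=0$ this is Stagewise Orthogonal Matching Pursuit [13] with a safeguard. Stagewise selection with inexact solves appears in [14]. Our contribution is the analysis.

The iterates are $2k$-sparse. To meet the definition of AIHT in [1] literally, run the method alongside IHT and keep whichever of $H_k(x^{t+1})$ and the IHT update has the smaller residual. This changes only constants.

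## 3. Theoretical analysis

We call $\Phi$ *subgaussian* if its entries are independent, have mean zero and variance $1/M$, and satisfy $\mathbb E\exp(s\Phi_{ij})\le\exp(Ks^2/M)$ for all $s$. Constants may depend on $K$. We call $\Phi$ *Gaussian* if the entries are $N(0,1/M)$.

We use two standard facts [15, Ch. 9]. First, the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in $\sqrt a\pm(\sqrt b+s)$ with probability at least $1-2\exp(-s^2/2)$. Second, there is a constant $C_1$ such that, if $\delta:=C_1\Delta\le1/20$, a subgaussian matrix has the Restricted Isometry Property (RIP)
$$\|\Phi_F^\top\Phi_F-I\|\le\delta\quad\text{for all }|F|\le4k \tag{4}$$
with probability at least $1-\exp(-kL)$.

For $k$-sparse $x$ we have $\|x-H_k(u)\|\le2\|(u-x)_F\|$, where $F$ is the union of the supports of $x$ and $H_k(u)$. Hence (4) gives, for $2k$-sparse $z$,
$$\|x-H_k(z+\Phi^\top(y-\Phi z))\|\le2\delta\|x-z\|+3\|e\|. \tag{5}$$

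### A. A uniform superlinear bound

**Theorem 1.** *There are constants $c,C_0,C$ with the following property. Let $\Phi$ be subgaussian, $1\le n\le k$, $L\ge\log(3Nn/k)$ and $\Delta\le c$. Fix $p$ and $\omega\le1/4$. With probability at least $1-2\exp(-kL)$, for every $k$-sparse $x$ and every $e$ such that (3) holds on the sets used in step 3, the estimate $\hat x$ after $n$ iterations satisfies*
$$\|x-\hat x\|\le\Big(\frac{C\Delta}{\sqrt n}+C\omega\Big)^n\|x\|+C\|e\|. \tag{6}$$

By (4), $m$ gradient steps satisfy (3) on all these sets with $\omega=\delta^m$. Thus $m=1+\lceil\log n\rceil$ steps, or exact solves, give the rate $(C\Delta/\sqrt n)^n$. The choice $L=\log(3N)$ is valid for every $n\le k$. For an arbitrary $x$, apply the theorem to $H_k(x)$ with noise $e+\Phi(x-H_k(x))$, as in [1].

The proof needs a bound on the *sum* of the interference over all iterations. A *schedule* of length $\ell\le n$ consists of

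- a set $\Gamma$ of $k$ indices,
- sets $\emptyset=S_0\subset\dots\subset S_{\ell+1}$ with $|S_{\ell+1}|\le3k$,
- powers of two $1=\sigma_0>\dots>\sigma_\ell\ge\exp(-nL)$.

For a schedule, put $J_t=S_{t+1}\setminus(S_t\cup\Gamma)$, $\Pi_0=I$, $\Pi_t=p(\Phi_{S_t}\Phi_{S_t}^\top)\Pi_{t-1}$ and
$$\mathcal X=\{v:\ \operatorname{supp}v\subset\Gamma,\ \ \|v_{S_t^c}\|\le\sigma_t\text{ for }0\le t\le\ell\}.$$

**Lemma 1.** *With probability at least $1-\exp(-kL)$ the following holds for every schedule. If $\|\Pi_t\Phi v\|\le8\sigma_t$ for all $v\in\mathcal X$ and $t\le\ell$, then all $v\in\mathcal X$ satisfy*
$$\sum_{t\le\ell}\frac{\|\Phi_{J_t}^\top\Pi_t\Phi v\|^2}{\sigma_t^2}\le C_2\Delta^2,\qquad
\sum_{t<\ell}\frac{\langle\Phi v_{S_{t+1}^c},\Pi_t\Phi v_{S_{t+1}}\rangle^2}{\sigma_t^2\sigma_{t+1}^2}\le C_2\Delta^2. \tag{7}$$

*Proof.* Suppose that the columns are revealed one at a time, that the vector $h_i$ depends only on columns revealed before $\phi_i$, and that $\sum_i\|h_i\|^2\le V$. Successive conditioning in the moment generating function gives
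$$\mathbb P\Big(\Big|\sum_i\langle\phi_i,h_i\rangle\Big|>s\Big)\le2\exp\big(-Ms^2/(4KV)\big). \tag{8}$$
Fix a schedule, $v,w\in\mathcal X$ and a vector $b$ with $\|b\|\le1$. Write $[u]$ for the projection of $u$ onto the ball of radius 8.

For the first bound, consider $\sum_t\sum_{i\in J_t}b_i\langle\phi_i,[\Pi_t\Phi v/\sigma_t]\rangle$. Reveal the columns in $\Gamma$, then those in $J_0,J_1,\dots$. Since $\Pi_t\Phi v$ depends only on the columns in $\Gamma\cup S_t$, (8) applies with $V=64$.

For the second bound, put $u_t=[\Pi_t\Phi v_{S_{t+1}}/\sigma_t]$ and $w_t=w_{S_{t+1}^c}/\sigma_{t+1}$, and consider $\sum_{t<\ell}b_t\langle\Phi w_t,u_t\rangle$. Reveal $S_1$, then $S_2\setminus S_1$, and so on, with the remaining columns last. The coefficient of $\phi_i$ is $h_i=\sum_tb_t(w_t)_iu_t$. It involves only those $t$ with $i\notin S_{t+1}$, and $u_t$ depends only on the columns in $S_{t+1}$. So $h_i$ is known before $\phi_i$. Moreover $0\le\langle w_t,w_{t'}\rangle\le2^{-|t-t'|}$, whence
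$$\sum_i\|h_i\|^2=\sum_{t,t'}b_tb_{t'}\langle w_t,w_{t'}\rangle\langle u_t,u_{t'}\rangle\le192.$$

There are at most $\exp(kL)$ choices of $\Gamma$, $\binom N{3k}(n+2)^{3k}\le\exp(3kL)$ chains and $\exp(nL)$ sets of scales. The set $\mathcal X$ is the unit ball of a norm on $\mathbb R^\Gamma$, so it has a $1/4$-net of $9^k$ points in that norm. The ball containing $b$ has a $1/4$-net of at most $9^{3k}$ points. By (8) and a union bound, with the stated probability both expressions are at most $C\Delta$ for all schedules and net points.

Under the hypothesis of the lemma the projections $[\cdot]$ do nothing, because $v_{S_{t+1}}\in\mathcal X$. The expressions are then multilinear in at most three arguments, so their suprema are at most four times their maxima on the nets. Taking the supremum over $b$, with $w=v$, gives (7). ∎

*Proof of Theorem 1.* Assume (4) and the conclusion of Lemma 1, and put $C_0^2=32C_2+12$. Let $\Gamma$ be a set of $k$ indices containing the support of $x$. Let $\ell$ be the iteration in which step 2 stops the method, with $\ell=n$ if it does not stop. For $t\le\ell$ we have $r^t=\Pi_ty$. Define
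$$a_t=\|x_{S_t^c}\|,\qquad s_0=a_0,\qquad s_{t+1}=\max\{2\omega s_t,\,a_{t+1}\}.$$
The sequence $s_t$ is non-increasing.

*Size of the residual.* Let $\mathcal R_t$ be the span of the columns in $S_t$. The factor $p(\Phi_{S_t}\Phi_{S_t}^\top)$ is the identity on $\mathcal R_t^\perp$ and maps $\mathcal R_t$ into itself with norm at most $\omega$. The spaces are nested. Hence $\|\Pi_t\|\le1$, $\Pi_t$ is the identity on $\mathcal R_t^\perp$, and $\Pi_t$ maps $\mathcal R_u$ into itself for all $u\ge t$.

Split a vector $v$ supported on $\Gamma$ into $v_{S_t^c}$ and the pieces $v_{S_{u+1}\setminus S_u}$, $u<t$. The image of the $u$th piece is contracted by each of the last $t-u$ factors of $\Pi_t$, so
$$\|\Pi_t\Phi v\|\le2\sum_{u\le t}\omega^{t-u}\|v_{S_u^c}\|. \tag{9}$$
Since $\omega^{t-u}s_u\le2^{u-t}s_t$, we get $\|r^t\|\le4s_t+\|e\|$ and, by (4), $\|x-x^t\|\le8s_t+4\|e\|$.

If $s_\ell\le\max\{8\|e\|,\exp(-nL)\|x\|\}$, then (6) follows from this bound, (5) and $\exp(-L)\le\Delta/\sqrt n$. So assume the opposite and scale to $\|x\|=1$. We have $R_t=\max_{u\le t}(2\omega)^{t-u}\|r^u\|$, $s_t=\max_{u\le t}(2\omega)^{t-u}a_u$ and $\|r^u\|\ge0.9a_u-\|e\|$. Therefore
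$$s_t/2\le R_t\le5s_t,\qquad\|x-x^t\|\le9s_t\qquad(t\le\ell).$$

*Geometric decay.* Let $t<\ell$. On $\Gamma\setminus S_{t+1}$, the gradient is at most $\lambda R_t$ in magnitude and equals $x+(\Phi^\top\Phi-I)(x-x^t)+\Phi^\top e$. So, for small $c$,
$$a_{t+1}\le5C_0\Delta s_t+9\delta s_t+2\|e\|\le s_t/2,$$
and thus $s_{t+1}\le s_t/2$.

Round each $s_t$ up to a power of two $\sigma_t$. If $\ell=n$, put $S_{\ell+1}=S_\ell$. Otherwise shrink $S_{\ell+1}$ to a superset of $S_\ell$ with $2k+1$ elements. This gives a schedule with $x\in\mathcal X$. By (9) it satisfies the hypothesis of Lemma 1, so (7) holds for $v=x$.

*Case $\ell<n$.* The sets $J_t$ contain more than $k$ indices in total, and $|\langle\phi_i,r^t\rangle|>\lambda s_t/2$ for $i\in J_t$. By (7) and (4),
$$\frac{C_0^2\Delta^2}4\le\sum_{t\le\ell}\frac{\|\Phi_{J_t}^\top r^t\|^2}{s_t^2}\le8C_2\Delta^2+\frac{3\|e\|^2}{s_\ell^2}.$$
Hence $\Delta s_\ell\le\|e\|$, and (5) gives $\|x-\hat x\|\le18\delta s_\ell+3\|e\|\le C\|e\|$.

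*Case $\ell=n$.* For $t<n$ put $z=x_{S_{t+1}^c}$ and
$$\xi_t=\frac{\langle\Phi z,\Pi_t\Phi x_{S_{t+1}}\rangle}{s_ts_{t+1}},\qquad b_t=\frac{\|z\|_1}{s_{t+1}}.$$
If $P$ projects onto $\mathcal R_t$, then (4) gives
$$\langle\Phi z,\Pi_t\Phi z\rangle\ge\|\Phi z\|^2-2\|P\Phi z\|^2\ge\|z\|^2/2.$$
No index in the support of $z$ was selected, so $\langle\Phi z,r^t\rangle\le5\lambda s_t\|z\|_1$. If $s_{t+1}=\|z\|$, expanding $r^t=\Pi_t(\Phi z+\Phi x_{S_{t+1}}+e)$ yields
$$\tfrac12s_{t+1}^2\le(5\lambda b_t+|\xi_t|)s_ts_{t+1}+2\|e\|s_{t+1},$$
and the last term is at most $s_{t+1}^2/4$. Otherwise $s_{t+1}=2\omega s_t$. In both cases
$$s_{t+1}/s_t\le2\omega+20\lambda b_t+4|\xi_t|. \tag{10}$$

By (7), $\sum_t\xi_t^2\le16C_2\Delta^2$. Let $k_u=|\Gamma\cap S_{u+1}\setminus S_u|$ for $u<n$, and $k_n=|\Gamma\setminus S_n|$. Cauchy–Schwarz on each piece of $z$ gives $b_t\le\sum_{u>t}2^{t+1-u}\sqrt{k_u}$. By Young's convolution inequality, $\sum_tb_t^2\le4k$.

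The arithmetic mean of the $n$ ratios in (10) is therefore at most $2\omega+C\Delta/\sqrt n$. So is their geometric mean, which is $s_n^{1/n}$. Since $\|x-x^n\|\le9s_n$, (6) follows. ∎

The last step is the device that Winther [16] used for conjugate gradients on compact perturbations of the identity. For a fixed signal, the inner solver can be tuned to the true support.

**Corollary 1.** *Let $\Phi$ be Gaussian, $L=\log(3N)$, $\Delta\le c$ and $n\le k$, and let $x$ ($k$-sparse) and $e$ be independent of $\Phi$. Put $q=\sqrt{k/M}+\sqrt{2\log k/M}$ and use $m$ Chebyshev steps for the interval $[(1-q)^2,(1+q)^2]$. With probability at least $1-C/k$, (6) holds with $\omega=2q^m$.*

*Proof.* Following [17], run the method on $\Phi_\Gamma$ alone. Its residuals are independent of the other columns. The probability that $|\langle\phi_i,r^t\rangle|>\lambda\|r^t\|$ for some $i\notin\Gamma$ and $t<n$ is at most $2Nn\exp(-C_0^2L/2)\le1/N$. Otherwise the actual run is the same, and all $S_t\subset\Gamma$.

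With probability at least $1-2/k$, the singular values of $\Phi_\Gamma$, and hence of each $\Phi_{S_t}$, lie in $1\pm q$. The Chebyshev polynomial is at most $2q^m$ in magnitude on the stated interval, so Theorem 1 applies. ∎

### B. Unmodified HTP and IHT

HTP forms $u^t=x^t+\Phi^\top r^t$, takes for $S_{t+1}$ the positions of its $k$ largest elements, and solves least squares on $S_{t+1}$. It may select many false indices in every iteration, so Lemma 1 does not apply. We use Gaussian conditioning [18] instead: given adaptively chosen linear measurements of a Gaussian matrix, its unmeasured component is still Gaussian.

**Theorem 2.** *Fix $n$. Let $\Phi$ be Gaussian, $L=\log(3N/k)$, $k\to\infty$ and $N/k\to\infty$, with $\Delta\le c$ bounded away from zero. Let $x$ and $e$ be deterministic, where $\|x\|=1$, $x$ has at most $k/2$ non-zero elements, and $\|e\|\to0$. Then w.h.p.*
$$\|x-x^n_{\rm HTP}\|\le\Big(\frac{C\Delta}{\sqrt n}\Big)^n,\qquad\|x-x^n_{\rm IHT}\|\ge\Big(\frac\Delta4\Big)^n,$$
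*where $c$ and $C$ are absolute constants.*

*Proof.* Let $\Gamma=\operatorname{supp}x$ and let $\tau_t$ be the $k$th largest magnitude in $u^t$. We assume (4). A vector is $o(1)$ if its norm tends to zero in probability, and $O(\cdot)$ may depend on $n$ and on the lower bound for $\Delta$. Since $k/M\to0$, we have $\|\Phi_\Gamma^\top\Phi_\Gamma-I\|=o(1)$.

*Conditioning.* In either algorithm, a column outside $\Gamma$ is used only through its inner products with the residuals until it is first selected. Condition on $\Phi_\Gamma$. There are two consequences.

First, orthonormalise the residuals and fill unused entries with independent normal variables. This gives independent standard Gaussian vectors $\xi_i\in\mathbb R^n$, $i\notin\Gamma$, and unit vectors $b_t$ such that $\langle\phi_i,r^t\rangle=\|r^t\|\langle\xi_i,b_t\rangle/\sqrt M$ for every $i$ not yet selected. For each $b$ in a fixed $1/2$-net of the sphere, the expected number of $i$ with $\|\xi_i-\sqrt Lb\|\le1$ is at least $k\exp(L/2-O(\sqrt L))$. So w.h.p. all these numbers exceed $(n+1)k$. At most $nk$ indices are ever selected, and hence
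$$\tau_t\ge\tfrac12\sqrt{L/M}\,\|r^t\|\qquad(t<n). \tag{11}$$

Second, if $i\notin\Gamma$ is first selected in iteration $s$, then
$$\phi_i=\tilde\phi_i+P_s(\phi_i-\tilde\phi_i), \tag{12}$$
where $P_s$ projects onto the span of $r^0,\dots,r^s$. The $\tilde\phi_i$ are independent $N(0,I/M)$ vectors, independent of $\Phi_\Gamma$. The matrix $\tilde\Phi$ of these at most $nk$ vectors has $\|\tilde\Phi\|=O(1)$ and $\|\Phi_\Gamma^\top\tilde\Phi\|=o(1)$.

*IHT.* The vector $x^{t+1}$ has at least $k/2$ elements outside $\Gamma$ of magnitude at least $\tau_t$. By (11), (4) and induction, $\|x-x^{t+1}\|\ge\sqrt{k/2}\,\tau_t\ge\Delta\|x-x^t\|/4$.

*HTP.* Put $a_t=\|x_{S_t^c}\|$. By (4), $\|x-x^t\|\le1.1a_t+2\|e\|$, and by (5), $a_{t+1}\le4\delta a_t+C\|e\|$. We may assume $a_n\ge(\Delta/\sqrt n)^n$, so that all $a_t$ are bounded away from zero. Then
$$\|(u^t-x)_F\|\le2\delta a_t\ \ (|F|\le2k),\qquad a_{t+1}\le4\delta a_t.$$
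At least $k/2$ selected indices lie outside $\Gamma$. With (11) this gives
$$\frac{\Delta a_t}{3\sqrt k}\le\tau_t\le\frac{3\delta a_t}{\sqrt k}, \tag{13}$$
and so $\tau_{t+1}\le\tau_t/5$ if $c$ is small.

Let $B_s$ be the set of indices in $\Gamma$ first selected in iteration $s$, and put $Z_t=\Gamma\setminus\bigcup_{s<t}B_s$. We claim that, for $t<n$,
$$u^t_\Gamma=D_tx+o(1), \tag{14}$$
where $D_t$ is diagonal, has entries in $[3/4,5/4]$, and is constant on each of $B_0,\dots,B_{t-1},Z_t$. For $t=0$ this holds with $D_0=I$. Assume it for all $s<t$.

Suppose $i\in\Gamma$ is selected in iteration $s$ although $|x_i|<\tau_s/2$, or is rejected although $|x_i|>2\tau_s$. Then $|u^s_i-(D_sx)_i|\ge|x_i|/4$. By (14),
$$\text{the restriction of }x\text{ to these indices is }o(1). \tag{15}$$
Because $\tau_{s'}/2>2\tau_s$ for $s'<s$, an index that is selected and later rejected is of one of these two kinds. Hence $x_{S_s^c}=x_{Z_s}+o(1)$ for $s\le t$. It follows that the orthogonal vectors $x_{B_0},\dots,x_{B_{t-1}},x_{Z_t}$ all have norm at least $a_t/2$. Let $\mathcal E$ be their span.

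The gradient $\Phi^\top r^s$ vanishes on $S_s$ and equals $u^s$ elsewhere. Thus $\Phi_\Gamma^\top r^s=d_sx_{Z_s}+o(1)$ with $d_s\ge3/4$, for $s<t$. The vectors $x_{Z_s}$ are triangular sums of the orthogonal vectors above, so their Gram matrix has a bounded inverse. Consequently, if $w=\sum_{s<t}\beta_sr^s$ has norm $O(1)$, then the $\beta_s$ are $O(1)$ and $\Phi_\Gamma^\top w\in\mathcal E+o(1)$.

By (12), $\Phi x^t_{\Gamma^c}=\tilde\Phi x^t_{\Gamma^c}+w$ for such a $w$. Therefore
$$u^t_\Gamma-x=(\Phi_\Gamma^\top\Phi_\Gamma-I)(x-x^t)_\Gamma-\Phi_\Gamma^\top\Phi x^t_{\Gamma^c}+\Phi_\Gamma^\top e\ \in\ \mathcal E+o(1).$$
This vector has norm at most $2\delta a_t$, so its coefficients in the orthogonal basis of $\mathcal E$ are at most $4\delta+o(1)\le1/4$ in magnitude. This proves (14).

Now (15) gives $a_{t+1}^2\le\sum_{|x_i|\le2\tau_t}x_i^2+o(1)$ for all $t<n$. Divide by $\tau_t^2$ and sum over $t$. Each $i\in\Gamma$ contributes at most $4\cdot25/24$, so $\sum_ta_{t+1}^2/\tau_t^2\le3k$. By (13), $\sum_ta_{t+1}^2/a_t^2\le27\delta^2$. The inequality of arithmetic and geometric means gives $a_n^2\le(27\delta^2/n)^n$. ∎

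## 4. Limits of acceleration

In this section a *method* receives $y$ and learns about $\Phi$ only through the stated queries. These may be adaptive and random, and all other computation is free. In the proofs we condition on the method's own randomness. We may also take the query vectors on each side of $\Phi$ to be orthonormal.

### A. Full gradients

**Theorem 3.** *Let $\Phi$ be Gaussian and $k\to\infty$, with $N\ge k^3$, $M\ge k\log N$ and $n^4M=o(k^2)$. There is a distribution on $k$-sparse vectors with the following property. Draw $x$ from it and $e$ from $N(0,\eta^2I)$, independently of each other and of $\Phi$, with any sufficiently small $\eta>0$. Then every method that computes $n$ products with $\Phi^\top$ and reads at most $\sqrt N$ columns satisfies w.h.p.*
$$\|x-\hat x\|\ge\Big(\frac{c\,k\log N}{nM}\Big)^{n/2}\|x\|.$$

*Proof.* Put $L=\log N$, $j=\lfloor k/(2n+2)\rfloor$, $\Lambda=c_1L$ and $\gamma=\sqrt{\Lambda j/M}$, where $c_1$ is a small constant. The assumptions give
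$$j\ge k/(5n),\qquad\gamma^2\le c_1/n,\qquad n\sqrt M/j\to0,\qquad n(n+\log k)/j\to0.$$
The signal has levels $t=0,\dots,n$. Level $t$ consists of $j$ *main* items of value $\gamma^t$ and $j$ *helper* items with independent $N(0,\gamma^{2t}j/M)$ values. All items are placed at distinct uniformly random positions. Let $z_t$ be the part of $x$ on levels $t,\dots,n$, and let $\eta\le\gamma^n/(2\sqrt M)$.

*Reduction.* Phase $t$ is the period in which exactly $t$ products have been computed. At the start of phase $t\ge1$, we disclose the positions and columns of level $t-1$ and count them as read. At the end of phase $n$, we make the method read the columns of the $k$ largest elements of $\hat x$. A *hit* is a read, in phase $t$, of a column on a level $\ge t$. We stop at the first hit.

If there is no hit, then $2\|x-\hat x\|\ge\|x-H_k(\hat x)\|\ge\gamma^n\sqrt j$. W.h.p. $\|x\|\le2\sqrt j$, so it suffices to show that hits are unlikely.

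*The posterior.* Consider a moment in phase $t$ with no hit so far. Let $S$ be the set of read columns, $U$ the matrix of the $t$ queries, and $G=\sqrt MU^\top\Phi$, with columns $G_i$. A *configuration* lists the positions and values of the items.

In Bayes' rule, the choice of the queries contributes no factor that depends on the configuration. On configurations consistent with the disclosures and with the absence of hits, the posterior density is thus proportional to the prior density times
$$\exp\Big(-\frac{\|U^\top y-Gx/\sqrt M\|^2}{2\eta^2}\Big)\,v^{-(M-t)/2}\exp\Big(-\frac Y{2v}\Big), \tag{16}$$
where $v=\eta^2+\|x_{S^c}\|^2/M$ and $Y=\|(I-UU^\top)(y-\Phi x_S)\|^2$.

Take an item of level $\ge t$ at position $i$, and a *free* position $i'$, meaning one that is unread and unoccupied. Let $D$ be the positions of the level-$t$ helpers other than this item. Define a *move* that transfers the item to $i'$ and adds to $x_D$ the vector
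$$h=G_D^\top(G_DG_D^\top)^{-1}d,\qquad d=x_i(G_i-G_{i'}).$$
A move leaves $Gx$, $x_S$ and $Y$ unchanged. For $t=0$ we take $h=0$, and the density does not change at all. We show that, on one event of probability tending to one, no move of the true configuration lowers the density by more than a factor $N^{1/10}$.

*The structure of $G$.* Condition on $x$ and $e$. Before the $s$th query $u_s$, the unread columns have been observed only through the earlier queries and $\Phi z_{s-1}$. So, on those columns, the $s$th row of $G$ is $\xi_s+\theta_sz_{s-1}$, where $\xi_s\sim N(0,I_N)$ is independent of the past and
$$\theta_s=\frac{\sqrt M\langle u_s,\Phi z_{s-1}\rangle-\langle\xi_s,z_{s-1}\rangle}{\|z_{s-1}\|^2}.$$
Continue the $\xi_s$ by independent copies after a hit. Let $\Xi$ have rows $\xi_1,\dots,\xi_t$ and put $\theta=(\theta_1,\dots,\theta_t)^\top$. Then $G_i=\Xi_i+\theta x_i$ for every unread $i$.

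Write $\sigma=\gamma^t$ and $\tau=\sigma\sqrt{j/M}$. By Gaussian tail bounds, w.h.p. the following hold for all $s$, all $t$ and all of the $O(k)$ possible sets $D$:

- $\|e\|\le\gamma^n$, $\|\Phi z_s\|\le3\|z_s\|$ and $|\langle\xi_s,z_{s-1}\rangle|\le\sqrt M\|z_{s-1}\|$;
- the helpers on level $s$ have magnitude at most $\gamma^s$, and $\|x_D\|^2\le2j\tau^2$;
- the entries of $\Xi$ are at most $3\sqrt L$ in magnitude, and $\|\Xi_Dx_D\|_\infty\le C\tau\sqrt{j\log k}$;
- $\|\Xi_D\Xi_D^\top/j-I\|\le C\sqrt{(n+\log k)/j}$.

On this event, $|\theta_s|\le4\sqrt\Lambda/\gamma^s$. Hence $\|\theta\|_1\le8\sqrt\Lambda/\sigma$ and $\|d\|_\infty\le C\sigma\sqrt L$. Also $\|\theta x_D^\top\|\le C\gamma\sqrt j$, so for small $c_1$ and large $k$,
$$\|G_DG_D^\top/j-I\|\le1/(2\sqrt n).$$
By a Neumann series, $(G_DG_D^\top)^{-1}$ has norm at most $2/j$ on both $\ell_1$ and $\ell_2$. Further,
$$\|G_Dx_D\|_1\le Cn\tau\sqrt{j\log k}+16\sqrt\Lambda\,j\tau^2/\sigma\le C\sqrt\Lambda\,j\tau^2/\sigma,$$
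since $n\sqrt M/j\to0$. It follows that $|\langle x_D,h\rangle|\le C\sqrt{\Lambda L}\,\tau^2$ and $\|h\|^2\le Cn\sigma^2L/j=o(L\tau^2)$.

A move therefore changes $\|x_D\|^2$, and with it $\zeta=\|x_{S^c}\|^2$, by at most $C\sqrt{c_1}L\tau^2$. The logarithm of the prior density changes by at most $C\sqrt{c_1}L$. The main items ensure $\zeta\ge j\sigma^2$ before and after the move, and $Y\le Cj\sigma^2$. So the derivative in $\zeta$ of the logarithm of (16) has magnitude at most
$$\frac M{2\zeta}+\frac{MY}{2\zeta^2}\le\frac C{\tau^2}.$$
In total the log-density changes by at most $C\sqrt{c_1}L$, which is below $L/10$ for small $c_1$.

*Counting.* Fix one read, at position $i$, and one item of level $\ge t$, and condition on what the method has seen. Call a configuration *movable* if it puts the item at $i$, and all moves of that item are defined and lower the density by at most $N^{1/10}$.

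For a given $i'$, the move is injective and preserves Lebesgue measure on the helper values, because it is a shear. Different $i'$ give disjoint images, and every configuration has at least $N/2$ free positions. Hence the movable configurations have posterior probability at most $2N^{-9/10}$.

On the event above, a hit implies that the true configuration is movable for some read and some item. The probability of a hit is thus at most $o(1)+2k(\sqrt N+k)N^{-9/10}$, which tends to zero because $k\le N^{1/3}$. ∎

### B. Inner steps

The next bound holds even if the support is known. Its recursion is the state evolution of [11] for a Gaussian prior. We prove it directly, for unrestricted queries and without assuming that $M/k$ stays bounded.

**Theorem 4.** *Let $\Psi$ be an $M\times k$ matrix with independent $N(0,1/M)$ entries, where $k\to\infty$ and $\rho=k/M\le1/2$. Let $x$ be independent of $\Psi$ and uniform on the unit sphere, and let $y=\Psi x$. For fixed $l$, every method that computes $l$ products with $\Psi^\top$ and a bounded number with $\Psi$ satisfies w.h.p. $\|x-\hat x\|\ge\frac12\rho^{l/2}$.*

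*Proof.* Let $V$ and $U$ be the spans of the queries made so far to $\Psi$ and to $\Psi^\top$, and let $W=V+\Psi^\top U$. Write $Q_V$ for the projection onto $V^\perp$, and likewise for other subspaces. We use two facts.

(i) Given $x$ and all answers, $Q_U\Psi Q_{V+\mathbb Rx}$ is distributed as it would be for a fresh copy of $\Psi$. This is Gaussian conditioning.

(ii) Given all answers, the direction of $Q_Wx$ is uniform in $W^\perp$. Indeed, if $O$ is orthogonal and fixes $W$ pointwise, then $(x,\Psi)\mapsto(Ox,\Psi O^\top)$ preserves all answers. By induction on the queries, it preserves the conditional law.

Put
$$w=\frac{Q_Vx}{\|Q_Vx\|^2},\qquad a=\|w\|^2,\qquad b=\|Q_Wx\|^{-2},\qquad f=\|Q_U\Psi w\|^2.$$
Then $1\le a\le b$, and $a$ is non-decreasing. We show by induction that, with $o(\cdot)$ meant in probability,
$$\rho(b-1)+f=(1+o(1))\,a. \tag{17}$$
This holds at the start, where $a=b=1$. It implies $f=O(a)$ and $\rho b=O(a)$. Primes denote values after the next query.

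For a query to $\Psi$, (ii) gives $b'=(1+o(1))b$. The vector $w'-w$ is orthogonal to $V$ and to $x$, and hence to $w$. Its squared norm is therefore $a'-a$, and (i) gives $f'=f+a'-a+o(a')$. So (17) persists.

For a unit query $u\perp U$ to $\Psi^\top$, put $\theta=\langle u,\Psi w\rangle$. Then $a'=a$ and $f'=f-\theta^2$. By (i),
$$Q_W\Psi^\top u=\theta\,Q_Wx+Q_W\xi,\qquad\xi\sim N(0,Q_{V+\mathbb Rx}/M).$$
The component $\xi_1$ of $Q_W\xi$ along $Q_Wx$ is $O(M^{-1/2})$. The remainder $\xi_\perp$ has $\|\xi_\perp\|^2=(1+o(1))\rho$. Projecting the new direction out of $Q_Wx$ gives
$$b'=b+\frac{(\theta+\xi_1\sqrt b)^2}{\|\xi_\perp\|^2}.$$
Since $\xi_1^2b=O(\rho b/k)=o(a)$ and $\theta^2\le f$, we get $\rho b'=\rho b+\theta^2+o(a)$. So (17) persists again.

By (17) and $a\le b$, a query to $\Psi^\top$ gives $b'\le(1+o(1))(1+b/\rho)$. Treat $\hat x$ as a last query to $\Psi$. Then
$$\|x-\hat x\|^{-2}\le b\le(1+o(1))\sum_{i=0}^l\rho^{-i}\le(2+o(1))\rho^{-l}.\qquad∎$$

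### C. The optimal trade-off

Say that a method has *budget* $(n,m)$ if it meets the following conditions.

- It computes at most $mn$ products with $\Phi^\top$ or its submatrices $\Phi_S^\top$, and a bounded number with submatrices $\Phi_S$.
- Apart from $n$ full products with $\Phi^\top$, these products involve at most $\sqrt N$ columns in total.

The method of Section 2 with $m$ Chebyshev steps has this budget when $2k\le\sqrt N$, since its first inner step reuses the full gradient.

**Corollary 2.** *Fix $n$ and $m$. Let $\Phi$ be Gaussian and $k\to\infty$, with $N\ge k^3$ and $Ck\log N\le M=o(k^2)$. Put*
$$\vartheta=\sqrt{\frac{k\log N}{nM}}+\Big(\frac kM\Big)^{m/2}.$$
*For every $k$-sparse $x$ and every $e$ independent of $\Phi$, the method of Corollary 1 has error at most $(C\vartheta)^n\|x\|+C\|e\|$ w.h.p. Conversely, there is a random pair $(x,e)$, independent of $\Phi$ and with arbitrarily small noise, on which every method of budget $(n,m)$ has error at least $(c\vartheta)^n\|x\|$ w.h.p. The constants do not depend on $n$ or $m$.*

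*Proof.* The upper bound is Corollary 1, because $q^m=(1+o(1))(k/M)^{m/2}$. If the first term of $\vartheta$ is the larger, use Theorem 3, since restricted products can be computed from the columns they involve. Otherwise fix a support $\Gamma$ and use Theorem 4 with $\Psi=\Phi_\Gamma$ and $l=mn$. The other columns can be simulated by the method's own randomness. ∎

## 5. Discussion and conclusion

For random matrices, inner steps change the order of convergence of thresholding algorithms. In the regime of Corollary 2, they help until $(k/M)^{m/2}$ falls to $\sqrt{k\log N/(nM)}$. After that, no amount of work on the selected columns improves the worst-case contraction by more than a constant factor. Two Chebyshev steps already reach this point when $n\le(M/k)\log N$, which is consistent with the advice in [1] to use few inner steps. Where Theorems 2 and 3 both apply, HTP is optimal up to the constant in the base, and IHT is not.

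The RIP alone cannot give (6), as a classical example [19] shows. Let $N=k$, let $\Phi^\top\Phi$ be tridiagonal with ones on the diagonal and $-\delta/2$ beside it, and choose $x$ so that $\Phi^\top y$ is the first coordinate vector. The method of Section 2 then has $S_n\subset\{1,\dots,n\}$, whereas $x_{n+1}\ge(\delta/2)^n$ for $n<k$ and $\|x\|\le1/(1-\delta)$.

Several questions remain open. The proof of Lemma 1 needs independent columns, so partial Fourier matrices are not covered. Theorem 2 is asymptotic, not uniform in $x$, and needs slack in the sparsity parameter. Theorem 3 does not cover methods that read rows of $\Phi$ or multiply it by dense vectors. We have not optimised the constants, and we report no simulations.
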